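# Quantum Kernel Bandit Optimization without the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the fidelity kernel of an $n$-qubit circuit can optimize its output with regret $\tilde O(4^n\sqrt T)$, whatever the number $d$ of circuit parameters. In model-free quantum control the gates, and hence the kernel, are unknown. We determine what this costs. For fixed $n$ and small $\varepsilon$, the number of rounds needed to find an $\varepsilon$-optimal action lies between $d^{4^n-2^n}/\varepsilon^2$ and $d^{4^n+5}/\varepsilon^2$, up to constants and logarithms. The problem is therefore polynomial in the depth, but the feature dimension $4^n$ moves into the exponent. The upper bound is attained in polynomial time and gives regret $\mathrm{poly}(d)\,\tilde O(T^{2/3})$. No exponent below $2/3$ is achievable for all $n$ with a polynomial prefactor, and $\sqrt T$ already fails on six qubits. The main tool is a sharp inequality: a matrix entry of a product of independently chosen $D\times D$ unitaries is never more peaked than a polynomial of degree $D-1$.

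## 1 Introduction

Quantum control, state preparation and variational algorithms all require tuning a circuit from noisy measurements of its output. Huang, Tan and Jose (2026) model this task as a *quantum kernel bandit*, whose mean reward is linear in the output state. They find empirically that the quantum kernel outperforms a generic classical kernel. They also develop cheaper surrogates for it, since it has dimension up to $4^n$ and is costly to evaluate.

This raises a basic question: **how much is the quantum kernel worth?** Comparison with one classical kernel cannot answer it. The benchmark should be the best possible learner that knows the reward comes from an $n$-qubit circuit but cannot evaluate the kernel. This is also the position of an experimenter who controls an uncharacterized device through a single final readout.

Such a *kernel-free* learner faces two obstacles.

- The possible reward functions span a space whose dimension is exponential in the number $d$ of parameters, even for one qubit. Any linear surrogate containing them all is exponentially large.
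- No intermediate state is observed. Partially observed systems can generally hide *combination locks*, which pay a reward only if all $d$ choices are correct.

We show that a small unitary system cannot implement a good lock, and we compute how good a lock it can implement. Our contributions are as follows.

- **A Sharp Peak-to-Average Inequality.** We find the optimal constant comparing the maximum and the mean square of a matrix entry of a unitary product. It is the volume of a Hamming ball (Theorem 1).
- **Kernel-Free Optimization.** For fixed $n$, our algorithm uses polynomially many rounds and polynomial time. It needs no observability, controllability or conditioning assumption (Theorem 2).
- **The Value of the Kernel.** The optimal exponent of $d$ is $4^n(1\pm O(2^{-n}))$. At constant accuracy, we determine the logarithm of the sample complexity up to a constant factor, uniformly in $n$ and $d$ (Theorem 3 and Corollary 1).
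- **Loss of Square-Root Regret.** With a prefactor polynomial in $d$, the best exponent of $T$ is $2/3-O(2^{-n})$ (Theorem 4).
- **A Decoherence Threshold.** For fixed $n$, polynomial sample complexity survives exactly when the total decoherence is $O(\log d)$ (Theorem 5).

**Related Works:** Bandits with a known kernel are well studied (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011), and Ma and Scarlett (2026) give a general lower bound in terms of information gain. The circuit-independent surrogates that we know of have guarantees exponential in $d$. The kernel of Nicoli et al. (2023) has dimension $3^d$ for Pauli rotations. The random Fourier feature bound of Huang et al. (2026) is $\tilde O(\sqrt{|\mathcal X|}\,|\Omega|\,T^{3/4})$, where the action set $\mathcal X$ and the frequency set $\Omega$ are both exponentially large here. Wanner et al. (2025) give bandit guarantees for a single circuit parameter. Lumbreras et al. (2026) obtain square-root regret for quantum processes with memory, using intermediate outcomes and an observability condition. For general partially observed problems, exponential lower bounds are known (Krishnamurthy et al., 2016).

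That reversibility limits locks is known in discrete and exact forms. Examples are the hitting sets for regular branching programs of Braverman et al. (2014), those for invertible algebraic branching programs of Agrawal et al. (2015), and the width bounds for unitary programs of Gainutdinova and Yakaryılmaz (2016). These do not bound the size of a nonzero quantum amplitude, which is what matters under noise. Quantitative inequalities are known for exponential sums in one variable (Nazarov, 1993; Chen et al., 2016), a commutative analogue of our setting.

Our algorithm adapts ideas from query learning of low-rank sequence models (Liu and Moitra, 2024). In particular, it uses the linear program over whole coefficient sequences of Golowich et al. (2025) and the determinant argument of Awerbuch and Kleinberg (2008). Those sequence-model guarantees hold on average over sequences. Optimization requires control of every sequence, which Theorem 1 supplies.

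## 2 Problem Setting

### 2.1 Quantum Kernel Bandits with an Unknown Circuit

Each of $d$ parameters takes values in a set $\mathcal A$ of size $A\ge2$, so the action set is $\mathcal X=\mathcal A^d$. An action $x$ prepares the $n$-qubit state
$$\rho(x)=S(x)\rho_0S(x)^\dagger,\qquad S(x)=U_d(x_d)\cdots U_1(x_1),$$
where the $U_j(a)$ are arbitrary unitaries. This includes the circuits $W^{(d+1)}e^{-ix_dG_d}\cdots e^{-ix_1G_1}W^{(1)}$ of Huang et al. (2026) on a parameter grid. Each layer has its own gates, and the learner cannot skip, repeat or reorder layers.

The mean reward is
$$f^*(x)=\mathrm{Tr}(H\rho(x)),\qquad H=H^\dagger,\quad \|H\|_{\rm op}\le1.$$
This class contains the unit ball of the RKHS of the fidelity kernel $\kappa_Q(x,x')=\mathrm{Tr}(\rho(x)\rho(x'))$.

In round $t$ the learner plays $x^{(t)}$ and observes $f^*(x^{(t)})+\eta_t$. Our upper bounds allow any conditionally centered 1-sub-Gaussian noise, including that of a single measurement of $H$. Our lower bounds use independent standard Gaussian noise. The regret is
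$$R_T=\sum_{t=1}^T\big(\max f^*-f^*(x^{(t)})\big).$$

### 2.2 Kernel-Aware and Kernel-Free Learners

A learner that knows $\kappa_Q$ faces a linear bandit of dimension $D=4^n$. It attains regret $\tilde O(4^n\sqrt T)$ for every $d$ (Abbasi-Yadkori et al., 2011).

A *kernel-free* learner knows only $n$, $d$ and $A$. Let $T^*(\varepsilon)$ be the least number of rounds in which some kernel-free learner finds an $\varepsilon$-optimal action with probability at least $2/3$ on every instance. Let $R_T^*$ be the minimax expected regret of kernel-free learners.

We write
$$V(d,r)=\sum_{i=0}^{r}\binom di(A-1)^i\le(Ad)^r$$
for the volume of a Hamming ball of radius $r$, and set $V(d,-1)=0$. Expectations over words are uniform.

## 3 Trading Kernel Knowledge for Samples

### 3.1 A Sharp Peak-to-Average Inequality

**Theorem 1.** *Let $D\ge1$, let $u,v\in\mathbb C^D$, and let $g(x)=u^\dagger O_d(x_d)\cdots O_1(x_1)v$ for $D\times D$ matrices $O_j(a)$.*

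*(i) If every $O_j(a)$ is unitary, then*
$$\max_x|g(x)|^2\le V(d,D-1)\;\mathbb E|g|^2 .$$
*The constant is optimal for every $A$, $d$ and $D$.*

*(ii) If all singular values of every $O_j(a)$ lie in $[e^{-\nu},e^{\nu}]$, the inequality holds with constant $e^{4(D+1)\nu d}\,V(d,D-1)$.*

See Appendix A for the proof. It interpolates between zero and the leverage score of $x$ using elementary symmetric polynomials of the covariance matrix. The interpolating quantities obey Pascal's recursion as an inequality.

Conjugation by a unitary acts unitarily on the $4^n$-dimensional space of matrices, so Theorem 1 applies to $f^*$ with $D=4^n$. If $H\succeq0$, then $f^*$ is a nonnegative combination of squared amplitudes, which also gives $\max f^*\le V(d,2^n-1)\,\mathbb Ef^*$. For instance, a random binary pulse sequence on one qubit achieves, on average, at least a $1/(d+1)$ fraction of the best fidelity.

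### 3.2 The Anchor Search Algorithm

Set $D=4^n$ and $L=V(d,D-1)$. For a target accuracy $\varepsilon\le1$, set
$$\tau=\frac{\varepsilon}{64d^2D},\qquad \ell=\lceil\log_2 2L\rceil.$$

A prefix $p\in\mathcal A^j$ defines a function $f_p(z)=f^*(pz)$ of the suffix $z$. The algorithm performs dynamic programming over prefixes and merges those whose functions are close. It measures only a few *anchor* prefixes and expresses the rest through them.

**Algorithm 1 (Anchor Search).**

1. *Tests.* For each $1\le j\le d$ and $1\le l\le\ell$, draw $m_l$ uniform suffixes from $\mathcal A^{d-j}$ and give them weight $2^{l/2}$. (Appendix B specifies $m_l$.) For a function $g$ on $\mathcal A^{d-j}$, let $\Psi g$ be the vector of its weighted values at these suffixes. To *measure* a prefix $p$ is to compute, by repeated play, an estimate $\hat\psi(p)$ of $\Psi f_p$ accurate to $\tau$ in each coordinate.

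2. *Anchors.* Let $B_0$ contain only the empty word, and let $B_1,\dots,B_d$ start empty. Every nonempty anchor and every one-letter extension of an anchor is measured once.

3. *Certificates.* A certificate for $p=a_1\cdots a_k$ consists of vectors $c_j\in\mathbb R^{B_j}$ with $c_0=1$, $\|c_j\|_1\le2D$, and
$$\Big\|\sum_{b\in B_{j-1}}c_{j-1,b}\,\hat\psi(ba_j)-\sum_{b\in B_j}c_{j,b}\,\hat\psi(b)\Big\|_\infty\le8D\tau\qquad(1\le j\le k).\tag{1}$$
Finding one is a linear program. The resulting *signature* is $y(p)=\sum_bc_{k,b}\hat\psi(b)$.

4. *Search.* Put $P_0=B_0$. For $k=1,\dots,d$, seek a certificate for each one-letter extension of each word in $P_{k-1}$. If some extension has none, make all its prefixes (itself included) anchors and restart this step. Otherwise let $P_k$ be a maximal set of extensions whose signatures are pairwise more than $8D\tau$ apart in $\ell_\infty$.

5. *Output.* Return the $p\in P_d$ whose signature has the largest first coordinate.

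**Theorem 2.** *Let $\Lambda=\log(AdDL/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal action. It uses*
$$O\big(A\,d^6D^4\,L\,\Lambda^5/\varepsilon^2\big)$$
*rounds and time $(AdDL/\varepsilon)^{O(D)}\,\mathrm{polylog}(1/\delta)$. Consequently,*
$$R_T^*=\tilde O\big((Ad^6D^4L)^{1/3}\,T^{2/3}\big).$$

See Appendix B for the proof. For fixed $n$ and $A$, the number of rounds is $\tilde O(d^{4^n+5}/\varepsilon^2)$.

### 3.3 Optimality in the Depth

**Theorem 3.** *The following bounds hold for every $A\ge2$, even if $H$ and the pure state $\rho_0$ are known and $f^*$ lies in the unit ball of the RKHS.*

*(i) For each $n$ there are $c_n,\varepsilon_n,d_n>0$ such that, for $d\ge d_n$ and $\varepsilon\le\varepsilon_n$,*
$$T^*(\varepsilon)\ge c_n\,d^{4^n-2^n}/\varepsilon^2.$$

*(ii) If $\varepsilon\le1/4$ and $r$ is even with $2\le r\le\min\{4^{n-1},d/20\}$, then*
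$$T^*(\varepsilon)\ge\frac1{9\varepsilon^2}\Big(\frac d{5r}\Big)^r.$$

**Corollary 1.** *For fixed $A$, uniformly over $n\ge2$ and $d\ge40$,*
$$\log T^*(1/4)=\Theta\Big(\min\{d,4^n\}\,\log\big(2+d/4^n\big)\Big).$$

See Appendix C for the proofs. When $4^n\asymp d$, a kernel-aware learner reaches constant accuracy in $\tilde O(d^2)$ rounds, whereas every kernel-free learner needs $2^{\Omega(d)}$. For bounded $n$, the advantage is only polynomial.

### 3.4 Optimality in the Horizon

The $T^{2/3}$ rate in Theorem 2 comes from exploring and then committing. The next result shows that a more adaptive strategy cannot recover $\sqrt T$.

**Theorem 4.** *Let $A=2$, $n\ge5$ and $K=2^{n-2}-4$. For every power of two $m\ge2$, at depth $d=Km^3$ and horizon $T=8^{Km}$,*
$$R_T^*\ge d^{-4}\,T^{\frac23-\frac4{3K}}.$$

See Appendix D for the proof. Fix $n$ and $\alpha<\frac23-\frac4{3K}$. A regret bound $C(d)\,T^\alpha\,\mathrm{polylog}\,T$ valid for all $T$ must then have $C(d)\ge2^{\Omega(d^{1/3})}$ along these depths. For $n=6$ this covers every $\alpha<5/9$.

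**Known encoding gates.** For $A=2$, Theorems 3 and 4 persist, with one extra qubit and the constraint $\|H\|_{\rm op}\le1$, when every encoding gate is a known Pauli rotation. Apply $e^{-i\pi x_jX/2}$ to the extra qubit, so that it holds $x_1\oplus\dots\oplus x_j$. Let the fixed unitary $W^{(j+1)}$ apply $U_j(\cdot)$ controlled on that qubit. This only relabels the actions by a known bijection.

### 3.5 Decoherence

Now replace each gate by a quantum channel whose singular values, for the Hilbert–Schmidt inner product, lie in $[e^{-\nu},e^\nu]$. The bound $\nu\le1$ is known. This covers weak dephasing, depolarization and relaxation.

**Theorem 5.** *In this model, Theorem 2 holds with $L=e^{4(D+1)\nu d}V(d,D-1)$. Conversely, if $\nu d\ge5$ and $\varepsilon\le1/2$, then $T^*(\varepsilon)\ge e^{\nu d/2}/(9\varepsilon^2)$, even for one qubit.*

See Appendix E for the proof. For fixed $n$, $A$ and $\varepsilon\le1/2$, the sample complexity is therefore polynomial in $d$ if and only if $\nu d=O(\log d)$.

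## 4 Conclusion

Unitarity alone makes a circuit on a fixed number of qubits optimizable in time polynomial in its depth. Knowing the quantum kernel brings two further benefits. It removes a sample cost whose exponent in $d$ is essentially the feature dimension $4^n$, and it restores square-root regret. Limitations and open questions are collected in Appendix F.

## A Proof of Theorem 1

### A.1 Intermediate Leverage Scores

For a Hermitian $D\times D$ matrix $X$, let $e_k(X)$ be the $k$-th elementary symmetric polynomial of its eigenvalues, with $e_0=1$. Then
$$e_k(X+tI)=\sum_{i=0}^k\binom{D-k+i}{i}t^i\,e_{k-i}(X)=\frac1{(D-k)!}\,\partial_t^{\,D-k}\det(X+tI).\tag{2}$$
By Rolle's theorem this polynomial in $t$ has only real roots, all negative if $X\succ0$. It has no positive root exactly when its coefficients are nonnegative, that is, when $X$ belongs to
$$\Gamma_k=\{X:\ e_1(X)\ge0,\dots,e_k(X)\ge0\}.$$

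Thus $e_k$ is hyperbolic in the direction $I$, and $\Gamma_k$ is its closed hyperbolicity cone. By Gårding's theorem (1959), **$\Gamma_k$ is a convex cone**. It is invariant under unitary conjugation and contains all positive semidefinite matrices.

Since $e_k$ is a sum of principal minors, it is affine along rank-one directions. For $X\succ0$ and $w\in\mathbb C^D$, define $h_k(X,w)$ by
$$e_k(X+y\,ww^\dagger)=e_k(X)\big(1+y\,h_k(X,w)\big)\qquad(y\in\mathbb R).\tag{3}$$
Let $\lambda$ be the list of eigenvalues of $X$, and let $\lambda_{-i}$ omit the $i$-th. In an eigenbasis of $X$, for $1\le k\le D$,
$$h_k(X,w)=\sum_i|w_i|^2\frac{e_{k-1}(\lambda_{-i})}{e_k(\lambda)}=\sum_i\frac{|w_i|^2}{\lambda_i+e_k(\lambda_{-i})/e_{k-1}(\lambda_{-i})}.$$
By Newton's inequalities, the ratio in the last denominator is nonincreasing in $k$. It vanishes at $k=D$. Hence
$$0=h_0\le h_1\le\dots\le h_D=w^\dagger X^{-1}w.\tag{4}$$
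Also, $h_k(cX,w)=h_k(X,w)/c$ for $c>0$, and $h_k(OXO^\dagger,Ow)=h_k(X,w)$ for unitary $O$.

**Lemma 1.** *If $X,Y\succ0$ and $Y-X\in\Gamma_k$, then $h_k(Y,w)\le h_k(X,w)$.*

*Proof.* For $y\ge0$, (3) and (4) show that $X-yww^\dagger\in\Gamma_k$ if and only if $y\,h_k(X,w)\le1$. The same holds for $Y$. Since $\Gamma_k$ is closed under addition, $X-yww^\dagger\in\Gamma_k$ implies $Y-yww^\dagger\in\Gamma_k$. ∎

**Lemma 2.** *Let $X\succ0$, let $Q_1,\dots,Q_{A-1}$ be unitary, and put $Y=\frac1A\big(X+\sum_aQ_aXQ_a^\dagger\big)$. For $1\le k\le D$,*
$$h_k(Y,w)\le h_k(X,w)+(A-1)\,h_{k-1}(X,w).$$

*Proof.* Let $P(t)=e_k(X+tI)$ have roots $-r_1,\dots,-r_k<0$, and put
$$\mu=P(0)/P'(0)=\Big(\sum_i1/r_i\Big)^{-1}\le\min_ir_i.$$
Then $P(t-\mu)$ has no positive root, so $X-\mu I\in\Gamma_k$. With $t=(A-1)\mu$,
$$AY-(X+tI)=\sum_aQ_a(X-\mu I)Q_a^\dagger\in\Gamma_k .$$
Lemma 1 gives $h_k(Y,w)=A\,h_k(AY,w)\le A\,h_k(X+tI,w)$.

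Applying (2) to $X+yww^\dagger$ and using (3), we obtain
$$h_k(X+tI,w)=\frac{\sum_i\alpha_i\,h_{k-i}(X,w)}{\sum_i\alpha_i},\qquad \alpha_i=\binom{D-k+i}it^ie_{k-i}(X)>0 .$$
Here $\alpha_1=tP'(0)=(A-1)\alpha_0$, so the weight on $h_k(X,w)$ is at most $1/A$. By (4), every other term is at most $h_{k-1}(X,w)\le h_k(X,w)$. The weighted average is therefore at most
$$\tfrac1Ah_k(X,w)+\tfrac{A-1}Ah_{k-1}(X,w).\qquad∎$$

### A.2 The Inequality in (i)

Fix $x$ and $\epsilon>0$. Put $X_0=vv^\dagger+\epsilon I$ and $w_0=v$, and define
$$X_j=\frac1A\sum_aO_j(a)X_{j-1}O_j(a)^\dagger,\qquad w_j=O_j(x_j)w_{j-1},\qquad h_k^{(j)}=h_k(X_j,w_j).$$
Write $O=O_j(x_j)$. Apply Lemma 2 to $OX_{j-1}O^\dagger$ and the unitaries $O_j(a)O^{-1}$ for $a\ne x_j$. This gives
$$h_k^{(j)}\le h_k^{(j-1)}+(A-1)h_{k-1}^{(j-1)}.\tag{5}$$

By (4), $h_0^{(j)}=0$ and $h_k^{(0)}\le v^\dagger X_0^{-1}v\le1$. The numbers $V(j,k-1)$ satisfy (5) with equality, with boundary values $0$ and $1$. Hence $w_d^\dagger X_d^{-1}w_d\le V(d,D-1)$. By Cauchy–Schwarz,
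$$|g(x)|^2=|u^\dagger w_d|^2\le V(d,D-1)\,u^\dagger X_du.$$
Finally, $u^\dagger X_du\to\mathbb E|g|^2$ as $\epsilon\to0$. ∎

### A.3 Optimality of the Constant

Fix $s\in\mathcal X$ and let
$$q(x)=\sum_{J\subseteq[d],\ |J|\le D-1}\ \prod_{j\in J}\big(A\,\mathbf 1\{x_j=s_j\}-1\big).$$
The summands are orthogonal. The one indexed by $J$ has second moment $(A-1)^{|J|}$, which is also its value at $s$. Thus $q(s)=\mathbb Eq^2=V(d,D-1)$.

By symmetry, $q$ is a polynomial $\tilde q$ of degree at most $D-1$ in the Hamming distance $m=\mathrm{dist}(x,s)$. Take $O_j(s_j)=I$, and for $a\ne s_j$ take
$$O_j(a)=\mathrm{diag}(1,e^{i\theta},\dots,e^{i(D-1)\theta}).$$
Suitable $u,v$ realize any polynomial of degree at most $D-1$ in $e^{i\theta m}$. In particular they realize $\tilde q\big((e^{i\theta m}-1)/(i\theta)\big)$, which tends to $q$ as $\theta\to0$. ∎

### A.4 Proof of (ii)

Keep the notation of A.2 and write $X=X_{j-1}$, $w=w_{j-1}$ and $X'=OXO^\dagger$.

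In terms of exterior powers, $e_k(OXO^\dagger)=\mathrm{Tr}\big(\wedge^k(O^\dagger O)\,\wedge^kX\big)$. The spectrum of $\wedge^k(O^\dagger O)$ lies in $[e^{-2k\nu},e^{2k\nu}]$. Both $\wedge^kX$ and $\wedge^k(X+ww^\dagger)-\wedge^kX$ are positive semidefinite. Hence
$$h_k(X',Ow)\le e^{4k\nu}h_k(X,w).$$

The singular values of $O_j(a)O^{-1}$ are at least $e^{-2\nu}$. So each ordered eigenvalue of $O_j(a)XO_j(a)^\dagger$ is at least $e^{-4\nu}$ times the corresponding eigenvalue of $X'$. Equivalently, for some unitary $Q_a$,
$$O_j(a)XO_j(a)^\dagger\succeq e^{-4\nu}Q_aX'Q_a^\dagger,$$
and we may take $Q_{x_j}=I$.

Lemmas 1 and 2 now give (5) with its right side multiplied by $e^{4(D+1)\nu}$. The rest of A.2 is unchanged. ∎

## B Proof of Theorem 2

Let $\mathcal F_j$ be the real span of $\{f_p:p\in\mathcal A^j\}$. Each element arises by feeding a Hermitian matrix into the last $d-j$ layers. Theorem 1 therefore gives
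$$\dim\mathcal F_j\le D,\qquad\|f_p\|_\infty\le1,\qquad\|g\|_\infty^2\le L\,\mathbb Eg^2\quad(g\in\mathcal F_j).\tag{6}$$
The proof uses nothing else about $f^*$.

### B.1 The Test Suffixes

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a set family of VC dimension $v$, a sample of $C\beta^{-1}\big(v\log(2/\beta)+\log(1/\delta')\big)$ independent points meets every member of measure at least $\beta$, with probability at least $1-\delta'$.

Put $\beta_l=2^l/(2L\ell)\le1$ and $m_l=\lceil C'D\Lambda/\beta_l\rceil$, for a large absolute constant $C'$. Taking many coarse samples and few precise ones is a standard device, often attributed to Levin.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $1\le j\le d$ and $g\in\mathcal F_j$,*
$$\|g\|_\infty\le\|\Psi g\|_\infty\le2\sqrt L\,\|g\|_\infty.$$

*Proof.* The upper bound holds because $2^\ell\le4L$.

The sets $\{z:|g(z)|\ge1\}$ with $g\in\mathcal F_j$ are unions of two halfspaces in a feature space of dimension at most $D$. They have VC dimension $O(D)$. So, with the stated probability, for all $j$ and $l$ the level-$l$ sample meets every such set of measure at least $\beta_l$.

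Let $\|g\|_\infty=1$. Pointwise,
$$g^2\le2^{-\ell}+\sum_{l=1}^\ell2^{-l}\,\mathbf 1\{g^2\ge2^{-l}\}.$$
Since $\mathbb Eg^2\ge1/L$ and $2^{-\ell}\le1/(2L)$, some $l$ satisfies $\Pr(g^2\ge2^{-l})\ge\beta_l$. Some level-$l$ test suffix $z$ then has $2^{l/2}|g(z)|\ge1$. ∎

In B.2 and B.3, we assume this event and that all measurements are accurate to $\tau$.

### B.2 Certificates and Restarts

Given $p=a_1\cdots a_k$ and vectors $c_j$ with $\|c_j\|_1\le2D$, define
$$r_j=\sum_{b\in B_{j-1}}c_{j-1,b}f_{ba_j}-\sum_{b\in B_j}c_{j,b}f_b\in\mathcal F_j,\qquad g_p=\sum_{b\in B_k}c_{k,b}f_b.$$
The vector inside the norm in (1) is within $4D\tau$ of $\Psi r_j$.

**Lemma 4.** *Every certificate satisfies $\|f_p-g_p\|_\infty\le12dD\tau$ and $\|y(p)-\Psi g_p\|_\infty\le2D\tau$.*

*Proof.* By (1) and Lemma 3, $\|r_j\|_\infty\le12D\tau$. Telescoping gives
$$f_p(z)-g_p(z)=\sum_{j=1}^kr_j(a_{j+1}\cdots a_kz).$$
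This proves the first bound. The second follows from $\|c_k\|_1\le2D$. ∎

**Lemma 5.** *There are at most $Q=\lceil dD\log_2(2D^{3/2}\sqrt L/\tau)\rceil$ restarts.*

*Proof.* Put $\xi=\tau/\sqrt L$. Call $p\in\mathcal A^j$ *covered* if
$$\Big\|f_p-\sum_{b\in B_j}c_bf_b\Big\|_\infty\le\xi\quad\text{for some $c$ with }\|c\|_1\le2D.$$
Suppose every nonempty prefix of a word is covered, and use the covering vectors together with $c_0=1$. Then $\|r_j\|_\infty\le2\xi$, so $\|\Psi r_j\|_\infty\le4\tau$ and (1) holds. Each restart therefore adds an uncovered word to some $B_j$.

Fix $j$ with $r=\dim\mathcal F_j\ge1$; if $r=0$, every word is covered. Choose an Auerbach basis $g_1,\dots,g_r$ of $\mathcal F_j$. That is, $\|g_i\|_\infty=1$, and each coordinate of any $g$ is at most $\|g\|_\infty$ in absolute value. Let $\Phi_j$ be the largest absolute determinant, in these coordinates, of $r$ elements of
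$$\{f_b:b\in B_j\}\cup\{\xi g_i/(2D):i\le r\}.$$
This quantity never decreases. It starts at $(\xi/2D)^r$ and is at most $r^{r/2}$ by Hadamard's inequality.

Expand $f_p$ in a maximizing tuple. If all coefficients lie in $[-2,2]$, dropping the terms $\xi g_i/(2D)$ shows that $p$ is covered. Otherwise, Cramer's rule shows that adding $p$ at least doubles $\Phi_j$. This happens at most $D\log_2(2D^{3/2}/\xi)$ times for each $j$. ∎

### B.3 Accuracy and Running Time

Consider the final pass. A discarded word $p$ has a signature within $8D\tau$ of that of some retained $p'$. By Lemmas 3 and 4, $\|g_p-g_{p'}\|_\infty\le12D\tau$. Hence $\|f_p-f_{p'}\|_\infty\le36dD\tau$.

Each layer therefore lowers $\max_{p\in P_k}\max_zf_p(z)$ by at most $36dD\tau$. For $p\in P_d$, the first coordinate of $y(p)$, divided by its weight, is within $14dD\tau$ of $f^*(p)$. The output is thus suboptimal by at most
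$$36d^2D\tau+28dD\tau\le\varepsilon.$$

In any pass, the vectors $\Psi g_p$ for $p\in P_k$ are $4D\tau$-separated. They lie in a ball of radius $4D\sqrt L$ in a normed space of dimension at most $D$. A volume comparison gives $|P_k|\le(1+2\sqrt L/\tau)^D$. Each linear program has size polynomial in $A,d,D,L,\Lambda$, which gives the time bound.

### B.4 Number of Rounds and Regret

Stop with an arbitrary output if there are more than $Q$ restarts. Then at most
$$(A+1)(dQ+1)=O(Ad^2D\Lambda)$$
prefixes are measured, each with fresh samples.

Play each level-$l$ coordinate $O(2^l\Lambda/\tau^2)$ times. By sub-Gaussian concentration and a union bound, all measurements are then accurate with probability at least $1-\delta/2$. One measurement costs
$$\sum_lm_l\cdot O(2^l\Lambda/\tau^2)=O(DL\Lambda^4/\tau^2)$$
rounds. Multiplying and substituting $\tau$ gives the stated total.

For the regret, put $\Xi=Ad^6D^4L$. The claim is trivial if $T\le\Xi$. Otherwise run the algorithm with $\varepsilon=(\Xi/T)^{1/3}$ and $\delta=1/T$, and then repeat its output. The expected regret is $\tilde O(\Xi/\varepsilon^2)+\varepsilon T+2$. ∎

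## C Proofs of Theorem 3 and Corollary 1

### C.1 A Testing Lemma

The following is a standard change-of-measure argument.

**Lemma 6.** *Let functions $q_s$, indexed by $s\in\mathcal X$, satisfy $q_s(s)=1$ and $\mathbb E_s\,q_s(x)^2\le\beta\le1/12$ for every $x$. If every $2\varepsilon q_s$ is an admissible reward function, then $T^*(\varepsilon)\ge1/(9\varepsilon^2\beta)$.*

*Proof.* Let $\mathbb P_s$ and $\mathbb P_0$ be the laws of a $T$-round interaction under rewards $2\varepsilon q_s$ and $0$. Success under $\mathbb P_s$ requires the output $\hat x$ to satisfy $q_s(\hat x)\ge1/2$. By Markov's inequality, this event has $\mathbb P_0$-probability at most $4\beta\le1/3$, on average over $s$.

The chain rule gives $\mathbb E_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le2\varepsilon^2T\beta$. By the inequalities of Pinsker and Jensen, $2/3\le1/3+\sqrt{\varepsilon^2T\beta}$. ∎

### C.2 The Hard Circuits

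Let $N=2^n$ and $G=\mathrm{diag}(g_1,\dots,g_N)$, and let the initial state be the uniform superposition. With $\bar m=d(1-1/A)\ge d/2$, set
$$U_j(a)=\exp\Big(-i\Big(\frac1d-\frac{\mathbf 1\{a\ne s_j\}}{\bar m}\Big)G\Big).$$
Then $S(x)=e^{-it_s(x)G}$, where $t_s(x)=1-\mathrm{dist}(x,s)/\bar m$. The reward is $F(t_s(x))$, with
$$F(t)=\frac1N\sum_{a,b}H_{ab}\,e^{it(g_a-g_b)}.$$

Let $\Omega=\{g_a-g_b\}$. Every real-valued sum $F(t)=\sum_{\omega\in\Omega}c_\omega e^{i\omega t}$ is realized by an $H$ with
$$\|H\|_{\rm HS}\le N\|c\|_2.\tag{7}$$
To see this, put $c_0$ on the diagonal. For each $\omega>0$, choose one pair with $g_a-g_b=\omega$ and set $H_{ab}=\overline{H_{ba}}=Nc_\omega$. Note that $\|H\|_{\rm HS}$ bounds both the operator norm and the RKHS norm.

For fixed $x$ and uniform $s$, Hoeffding's inequality gives $\Pr(|t_s(x)|>y)\le2e^{-dy^2/2}$. Integrating, for $r\ge2$,
$$\mathbb E_s\,t_s(x)^{2r}\le2\,r!\,(2/d)^r\le(2r/d)^r.\tag{8}$$
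We apply Lemma 6 to $q_s=F\circ t_s$, for two choices of $F$ with $F(1)=1$.

*Proof of (i).* Take $g_a=2^a$. The nonzero differences are distinct, so $|\Omega|=r+1$ with $r=N^2-N$. The real-valued sums form a space of dimension $r+1$. Some nonzero $F$ therefore has $F^{(i)}(0)=0$ for all $i<r$.

Rescale $G$ and $F$ so that $F(1)=1$. Since $F^{(r)}$ is bounded, $|F(t)|\le C_n|t|^r$ on $\mathbb R$. By (8) we may take $\beta=C_n^2(2r/d)^r$, which is at most $1/12$ for large $d$. By (7), $2\varepsilon q_s$ is admissible when $\varepsilon\le1/(2N\|c\|_2)$. ∎

*Proof of (ii).* Here $n\ge2$. Put $M=N/2$ and
$$G=\pi\,\mathrm{diag}(0,1,\dots,M-1,\ M,2M,\dots,M^2).$$
Then $\Omega$ contains $\pi k$ for every integer $|k|\le M^2$. Take
$$F(t)=\sin^r(\pi t/2)\cdot\frac1{M^2+1}\sum_{|k|\le M^2/2}e^{i\pi k(t-1)}.$$
Its frequencies lie in $\Omega$ because $r$ is even and $r\le M^2$. Parseval's identity gives $\|c\|_2\le(M^2+1)^{-1/2}\le2/N$. By (7), $2\varepsilon q_s$ is admissible for $\varepsilon\le1/4$.

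Since $|F(t)|\le|\pi t/2|^r$ and $\pi^2/2<5$, (8) allows $\beta=(5r/d)^r\le1/16$. ∎

### C.3 Proof of Corollary 1

For the lower bound, take the largest $r$ allowed in Theorem 3(ii). Then
$$r\ge\min\{d,D\}/40,\qquad d/(5r)\ge\max\{4,\,4d/(5D)\}.$$
For the upper bound with $d\le D$, sampling every action takes $O(A^dd\log A)$ rounds. For $d>D$, use Theorem 2 with $L\le(eAd/D)^D$. ∎

## D Proof of Theorem 4

The circuit reads each parameter once, which is what prevents a lock. We use two qubits to penalize every action that does not repeat its own input. On the remaining actions the circuit effectively rereads its input, and a lock becomes possible.

Split $x\in\{0,1\}^d$ into $K$ groups, each consisting of $m^2$ blocks of $m$ bits. Call $x$ *consistent* if the blocks within each group are equal. There are $M=2^{Km}$ consistent words $x^s$, indexed by $s=(s^1,\dots,s^K)$ with $s^i\in\{0,1\}^m$. Put $\Delta=16^{-m}d^{-4}$. Since $T=M^3$, the claim is that $R_T^*\ge\Delta M^2$.

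### D.1 A Two-Qubit Consistency Test

**Lemma 7.** *Some two-qubit circuit with observable $-(Z_1+Z_2)/3$ has reward $f_0=2/3$ on consistent words and $f_0\le2/3-\Delta$ on all others.*

*Proof.* The first qubit compares blocks $l$ and $l+1$ of each group for odd $l$. The second does so for even $l$. Consider one qubit. Its $J$ comparisons occupy disjoint intervals of $x$, and $2\le J+1\le d$.

Read the two blocks of the $k$-th comparison as integers $z,z'$, and set
$$\alpha_k=\pi2^{-m}(z-z')\in(-\pi,\pi).$$
A Bloch-sphere rotation $R_z(\alpha_k)$ is a product of rotations that each depend on one bit of that interval. With $\phi=\pi/(J+1)$, start at the north pole and apply, in order,
$$R_y(\phi),\ R_z(\alpha_1),\ R_y(\phi),\ \dots,\ R_z(\alpha_J),\ R_y(\phi).$$
If every $\alpha_k$ is zero, the qubit reaches the south pole and $-\langle Z\rangle=1$.

Otherwise let $k$ be the first index with $\alpha_k\ne0$. After the next $R_y(\phi)$, the height of the Bloch vector is $\cos((k+1)\phi)+\zeta$, where
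$$\zeta=\sin(k\phi)\sin\phi\,(1-\cos\alpha_k)\ge\frac4{d^2}\cdot2\cdot4^{-m}.$$
Its polar angle is then at most $(k+1)\phi-\zeta$. Later $z$-rotations preserve that angle, and each later $y$-rotation adds at most $\phi$. The final angle is at most $\pi-\zeta$, so
$$-\langle Z\rangle\le\cos\zeta\le1-2\zeta^2/\pi^2\le1-3\Delta.$$
An inconsistent word fails a comparison on at least one of the two qubits. ∎

### D.2 A Lock on Consistent Words

Barrington's theorem (1989) converts a Boolean formula of depth $k$ and fan-in two into at most $4^k$ instructions. Each instruction reads one input bit and applies a permutation of five points. Their product is a fixed 5-cycle on accepted inputs and the identity on rejected inputs. Testing $z=s^i$ has depth $\log_2m$, so it needs at most $m^2$ instructions.

Label the basis of the remaining $n-2$ qubits by $1,\dots,K+4$, and start in state $1$. In group $i$, run the program for $z=s^i$ on the points $i,\dots,i+4$, labelled so that its 5-cycle sends $i$ to $i+1$. Its $l$-th instruction reads the required bit from the $l$-th block. Each bit of $x$ is thus read at most once, and in order.

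Let $g_s(x)\in\{0,1\}$ indicate that the register ends in state $K+1$. On a consistent word, the state advances until the first rejecting group and stays there. Hence $g_s(x^{s'})=\mathbf 1\{s'=s\}$.

With $\epsilon=1/(4M)$, the function $f_s=f_0+\epsilon g_s$ is an $n$-qubit reward whose observable has norm at most one. Under $f_s$, every action other than $x^s$ has regret at least $\min\{\epsilon,\Delta\}$.

### D.3 The Regret Bound

Fix a learner. If its expected regret under $f_0$ is at least $\Delta M^2$, we are done. Otherwise it plays at most $M^2$ inconsistent words in expectation under $f_0$. Choose $s$ such that $x^s$ is played at most $T/M=M^2$ times in expectation under $f_0$.

The rewards $f_0$ and $f_s$ differ only at $x^s$ and at inconsistent words. The corresponding laws of the interaction therefore satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac{\epsilon^2}2\cdot2M^2=\frac1{16}.$$
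By Pinsker's inequality, the expected number of plays of $x^s$ under $f_s$ is at most $M^2+T/4\le T/2$. The expected regret under $f_s$ is then at least
$$\min\{\epsilon,\Delta\}\,T/2=\min\{M^2/8,\ \Delta M^3/2\}\ge\Delta M^2.\qquad∎$$

## E Proof of Theorem 5

Theorem 1(ii) gives (6) with the stated $L$, so Appendix B applies unchanged.

For the lower bound, start one qubit in $|+\rangle$ and use the observable $2\varepsilon X$. Layer $j$ does nothing if $x_j=s_j$. Otherwise it dephases the qubit, multiplying the off-diagonal entries by $e^{-\nu}$.

The reward is $2\varepsilon q_s$ with $q_s(x)=e^{-\nu\,\mathrm{dist}(x,s)}$. Since $\nu\le1$ and $\nu d\ge5$,
$$\mathbb E_s\,q_s(x)^2\le\Big(\frac{1+e^{-2\nu}}2\Big)^d=(e^{-\nu}\cosh\nu)^d\le e^{-\nu d/2}\le\frac1{12}.$$
Lemma 6 completes the proof. ∎

## F Limitations and Future Directions

- **Exponents at Fixed $n$.** The upper and lower exponents of $d$ differ by $2^n+5$, so their ratio tends to one only as $n$ grows. We also do not know whether some fixed $n$ forces the regret exponent to be exactly $2/3$.
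- **Practical Cost.** Algorithm 1 establishes polynomial complexity, but its exponents are large, and we report no experiments. Theorem 3 shows that large exponents are unavoidable without further structure.
- **Partial Kernel Knowledge.** The kernel-aware benchmark treats kernel evaluations as free and exact. It remains to interpolate between that benchmark and the kernel-free setting when the kernel is estimated from finitely many shots.
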